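\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Tpre}{T_{\mathrm{SimCLR}}}

\title{A Short Proof of the Benefits of SimCLR Pre-Training\\ in Two-Layer Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SimCLR pre-training can reduce the number of labels that a neural network needs. Zhang and Cao made this precise for a two-layer convolutional network on signal-noise data: given $\tilde\Omega(\mathrm{SNR}^{-2})$ unlabeled examples, polylogarithmically many labels suffice for small training and test loss. We give a short, self-contained proof of their theorem. We treat pre-training as an escape from a saddle point, which requires one Hessian estimate and no eigenvector perturbation. We then control all of fine-tuning by one telescoping sum. The argument needs less over-parameterization, gives a better rate, and applies to every sufficiently late iterate. We also make explicit a bound on the initialization that the original proof uses but its statement omits, and show that it cannot simply be dropped.
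\end{abstract}

\section{Introduction}

Contrastive methods such as SimCLR \citep{chen2020} train a network on unlabeled data so that two views of one input receive similar representations. The network is then fine-tuned on a small labeled sample. A basic theoretical question is how many labels the first stage saves.

\citet{zhang2024} answer this question for a two-layer convolutional neural network (CNN) with activation $\mathrm{ReLU}^q$, on data with one signal patch and one noise patch. For supervised training from a random initialization, the threshold for generalization is about $\mathrm{SNR}^{-q}$ labels, where $\mathrm{SNR}$ is the signal-to-noise ratio \citep{cao2022}. Zhang and Cao show that $\tilde\Omega(1)$ labels are enough after pre-training. Their proof compares pre-training with a power method and follows the eigenvectors of a perturbed matrix at every step. For fine-tuning, it expands each filter in the training noise vectors, bounds all the coefficients a priori, and then runs a two-stage analysis.

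This paper proves the theorem by a different and much shorter route. Its contributions are the following.
\begin{itemize}[leftmargin=*]
\item We stop pre-training when some representation first exceeds a small constant norm. Until then, the response to noise hardly changes, so only the signal can trigger the stop. A comparison of two trajectories shows that the stop comes quickly. Rotation invariance then gives all that is needed about individual filters.
\item We analyze fine-tuning with the potential $\Gamma^{2-q}$, where $\Gamma$ is the largest signal response of a class. Each step lowers it in proportion to the loss on that class, so the losses are summable. This one fact bounds noise memorization for all time and gives the convergence rate.
\item The resulting guarantee is stronger. In units of $\eta^{-1}\|\mu\|^{-2}$, the fine-tuning time improves from $m\sigma_0^{2-q}+m^3/\epsilon$ to $m^{q/2}+m/\epsilon$, and the bounds hold at every later iterate. Here $\eta$ is the step size, $\mu$ the signal, $m$ the width and $\sigma_0$ the initialization scale.
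\end{itemize}

One qualification is needed. The hypotheses printed by Zhang and Cao do not tie $\sigma_0$ to $m$, and their proof assumes more about the initialization than is printed. We recover their full conclusion under the printed hypotheses together with a weak form \eqref{eq:star} of that assumption. Without \eqref{eq:star} the statement can fail (Proposition~\ref{prop:counter}).

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max\{x,0\}$. The positive constants $c,C$ depend only on the exponent $q$ and the temperature $\tau$, and may change between lines. In a hypothesis, $\tilde O$ and $\tilde\Omega$ ask for a sufficient margin that is polylogarithmic in the parameters. These include $1/\sigma_0$ and $1/\epsilon$, as they do in the original proof. Numbered results of \citet{zhang2024} refer to the arXiv version.

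\section{Related Work}

\paragraph{Contrastive Learning.}
The closest work is \citet{zhang2024}. The model and the theorem are theirs, and we know of no other proof of it. \citet{wen2021} study contrastive feature learning in a different data model. The dynamics of linear self-supervised models, and their relation to spectral methods, are studied by \citet{jing2022}, \citet{tian2022} and \citet{simon2023}. \citet{ziyin2023} analyze such losses near the origin and use their rotation invariance. Our two-trajectory argument is due to \citet{jin2017}, who showed that the starting points that stay near a strict saddle form a thin set. We prove the case that we need.

\paragraph{Feature Learning in Two-Layer CNNs.}
From \citet{cao2022} we take the monotonicity of the signal responses, and the observation that a small response to fresh noise makes the test loss comparable to the training loss. Comparing recursions of the form $x\mapsto x+hx^{q-1}$ is the tensor power method idea of \citet{allenzhu2023}. Bounds on cumulative loss derivatives appear there and in \citet{jelassi2022}. That different examples have comparable loss derivatives is a theme of \citet{chatterji2021} and \citet{kou2023}. Our potential combines these ideas in one inequality that holds throughout training. Recently, \citet{xiang2026} proved alignment and an $O(1/t)$ training loss for gradient flow on ReLU CNNs. They do not treat pre-training or test loss.

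\section{Problem Setting}

We recall the setting of \citet{zhang2024}.

\subsection{The data model}

\begin{definition}
Fix $\mu\in\RR^d\setminus\{0\}$ and let $P=I-\mu\mu^\top/\|\mu\|^2$. To draw $(x,y)\sim\cD$, take a uniform sign $y$ and an independent vector $\xi\sim N(0,\sigma_p^2P)$. The input $x$ consists of the two patches $y\mu$ and $\xi$. We write $s=\mathrm{SNR}=\|\mu\|/(\sigma_p\sqrt d)$.
\end{definition}

Both networks below are symmetric in the patches, so their order does not matter.

\subsection{Pre-training with SimCLR}

There are $n_0$ independent unlabeled inputs. The augmented view of input $i$ has the same hidden label and fresh noise, and we give it the index $i^+=n_0+i$. For $k\in[2n_0]$, let $\hat y_k$ and $\zeta_k$ be the hidden label and the noise, so that $\hat y_{i^+}=\hat y_i$. Put $z_k=\hat y_k\mu+\zeta_k$.

The filters are the rows of $V\in\RR^{2m\times d}$, and the linear CNN represents input $k$ by $Vz_k$. With $J_i=([n_0]\setminus\{i\})\cup\{i^+\}$, the SimCLR loss is
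\[
L(V)=\frac1{n_0}\sum_{i=1}^{n_0}\Big[\log\sum_{k\in J_i}e^{a_{ik}}-a_{ii^+}\Big],
\qquad a_{ik}=\frac{\la Vz_i,Vz_k\ra}{\tau},
\]
where $\tau>0$ is a constant. The entries of $V_0$ are independent $N(0,\sigma_0^2)$ variables, and $V_{t+1}=V_t-\eta\nabla L(V_t)$ for $\Tpre$ steps.

\subsection{Supervised fine-tuning}

The $2m$ pre-trained filters are split at random into two groups $(w_{j,r}^{(0)})_{r\in[m]}$, $j=\pm1$. Let $\sigma(z)=z_+^q$ with $q>2$. The classifier is
\[
f(W,x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\,\big[\sigma(\la w_{j,r},y\mu\ra)+\sigma(\la w_{j,r},\xi\ra)\big].
\]
Let $(x_i,y_i)_{i\in[n]}$ be a fresh sample from $\cD$, with noise patches $\xi_i$. For $\ell(z)=\log(1+e^{-z})$, the training and test losses are
\[
L_S(W)=\frac1n\sum_{i=1}^n\ell(y_if(W,x_i)),\qquad L_\cD(W)=\EE\,\ell(yf(W,x)).
\]
Fine-tuning is the iteration $W^{(t+1)}=W^{(t)}-\eta\nabla L_S(W^{(t)})$.

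\section{Main Result}

Let $\kappa\le1/100$ be the absolute constant of Lemma~\ref{lem:hess}. Put
\[
b=\kappa\min\{1,\sqrt\tau\},\qquad \cK=\{V:\max_k\|Vz_k\|\le b\},\qquad \Tpre=\min\{t:V_t\notin\cK\}.
\]
The pre-training length in \citet{zhang2024} also depends on the data. Ours is a stopping rule that needs neither the labels nor the value of $s$. Next, set
\[
K=(ns^q)^{-1/(q-2)},\qquad R=\max\{1,s^{-1},K\}.
\]
Fix $\delta\in(0,1/2)$. All logarithmic factors are expressed through a number
\begin{equation}\label{eq:Lambda}
\Lambda\ge2\log\big(10(n_0+n+m)/\delta\big)+\big|\log(\sigma_0\|\mu\|)\big|.
\end{equation}

\begin{condition}\label{cond}
For a sufficiently large $C_0=C_0(q,\tau)$ and $A=C_0\Lambda^{3+1/(q-2)}$:
\begin{enumerate}[leftmargin=*]
\item The unlabeled sample size satisfies $n_0\ge A\max\{1,s^{-2}\}$.
\item The labeled sample size and the width satisfy $n,m\ge C_0\log(1/\delta)$.
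\item The dimension satisfies $\sqrt d\ge A\max\{R,s^{-2}\}$.
\item The initialization satisfies $\sqrt m\,\sigma_0\|\mu\|\le1/(AR)$.
\item The step size satisfies $\eta\|\mu\|^2\le1/C_0$.
\end{enumerate}
\end{condition}

\begin{theorem}\label{thm:main}
Under Condition~\ref{cond}, the following holds with probability at least $1-\delta$. The pre-training length satisfies
\begin{equation}\label{eq:Tpre}
\frac{\tau}{32\,\eta\|\mu\|^2}\le\Tpre\le\frac{5\Lambda\tau}{\eta\|\mu\|^2},
\end{equation}
and for every $\epsilon>0$ and every $t\ge C\eta^{-1}\|\mu\|^{-2}(m^{q/2}+m/\epsilon)$,
\[
L_S(W^{(t)})\le\epsilon,\qquad L_\cD(W^{(t)})\le\epsilon+e^{-\Lambda}.
\]
\end{theorem}

We now deduce the original theorem. In our notation, Condition 4.1 of \citet{zhang2024} reads
\begin{equation}\label{eq:printed}
\begin{gathered}
n_0=\tilde\Omega(\max\{1,s^{-2}\}),\qquad n=\tilde\Omega(1),\qquad m=\Omega(\log(1/\delta)),\\
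d=\tilde\Omega\big(K^6\max\{n_0^{-1},s^{-2}\}+n_0^4\big),\qquad
\eta=\tilde O\big(\min\{(\sigma_p^2d)^{-1},\|\mu\|^{-2}\}\big),\\
\sigma_0=\tilde O\big(\min\{1,d^{-1}K^{-4}\|\mu\|^{-2}\}\cdot\min\{1,s^{-2}\}\big).
\end{gathered}
\end{equation}
Their proof also relies on the following bounds, as Remark~\ref{rem:star} explains:
\begin{equation}\label{eq:star}
m\sigma_0^2\|\mu\|^2R^2=\tilde O(1),\qquad m\sigma_0^2=O(1).\tag{$\star$}
\end{equation}

\begin{corollary}[Theorem 4.2 of \citealp{zhang2024}]\label{cor}
Let $\epsilon>0$, and assume \eqref{eq:printed} and \eqref{eq:star}. With probability at least $1-\delta$, we have $\Tpre=\tilde\Theta(\eta^{-1}\tau\|\mu\|^{-2})$, and some
\begin{equation}\label{eq:Tprinted}
t\le T=\tilde\Theta\big(\eta^{-1}\|\mu\|^{-2}(m\sigma_0^{2-q}+m^3/\epsilon)\big)
\end{equation}
satisfies $L_S(W^{(t)})\le\epsilon$ and $L_\cD(W^{(t)})\le2\epsilon+e^{-n^2}$. In particular, the test loss is at most $6\epsilon+\exp(-\tilde\Omega(n^2))$.
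\end{corollary}

\begin{proof}
Let $\Lambda$ be the right side of \eqref{eq:Lambda} plus $\min\{n^2,(\log(1/\epsilon))_+\}$. Then $A$ is polylogarithmic and $e^{-\Lambda}\le\epsilon+e^{-n^2}$. Items 1, 2 and 5 of Condition~\ref{cond} are contained in \eqref{eq:printed}, and item 4 is the first bound in \eqref{eq:star}. For item 3, we have $\sqrt d\ge n_0\ge A\max\{1,s^{-1},s^{-2}\}$. If $K>1$, then $s<1$, so also $d=\tilde\Omega(K^6)\ge A^2K^2$. Finally, the second bound in \eqref{eq:star} gives $m^{q/2}=O(m\sigma_0^{2-q})$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}\label{rem:star}
Assumption \eqref{eq:star} excludes no case that the original proof covers.

The proof of their Lemma 5.1 uses $\|V_0\|^2=O(\sigma_0^2d)$, which requires $m=O(d)$. It also explicitly assumes $\sigma_0=O(d^{-1}\|\mu\|^{-2}\min\{1,s^4\})$. With the last line of \eqref{eq:printed}, this gives $\sigma_0=O(d^{-1}\|\mu\|^{-2}R^{-4})$. Multiplying by $\sigma_0=\tilde O(1)$ yields $m\sigma_0^2\|\mu\|^2R^4=\tilde O(1)$, which implies the first bound.

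The same proof keeps $\|V_t\|\|\mu\|=O(1)$. The proof of their Theorem 5.3 uses that $2m/5$ pre-trained filters have signal response at least $2\sigma_0$, which is the source of the term $\sigma_0^{2-q}$ in $T$. These two facts force the second bound.

Often \eqref{eq:star} is automatic. Suppose that $ns^q\le1$, the regime in which pre-training is needed, and that $m\le d^{3/4}$. Then \eqref{eq:printed} alone gives the first bound, since $\sigma_0^2\|\mu\|^2=\tilde O(d^{-1}K^{-4})$ and $R^2\le K^2s^{-2}\le K^2d^{1/4}$. The second bound follows from the first when $\max\{\|\mu\|,\sigma_p\sqrt d\}\ge1$. It is not needed when $q\le6$ and $\epsilon\le1$, since then $m^{q/2}\le m^3/\epsilon$.
\end{remark}

The next statement shows that \eqref{eq:star} cannot simply be deleted. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:counter}
Let $q>6$ and $\epsilon=1/2$. There is a sequence of parameters satisfying \eqref{eq:printed} for which the following holds with probability tending to one. After any number of pre-training steps up to $\tilde O(\eta^{-1}\tau\|\mu\|^{-2})$, we have $L_S(W^{(t)})>\epsilon$ for all $t\le T$, where $T$ is as in \eqref{eq:Tprinted}.
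\end{proposition}

\section{Proof Sketch}

This section states the intermediate results and derives Theorem~\ref{thm:main} from them. Each is proved in full in Appendix~\ref{app:pre} or~\ref{app:fine}. We assume Condition~\ref{cond} and write
\[
\lambda=\eta\|\mu\|^2/\tau\le1/16,\qquad T_0=\lceil4\Lambda/\lambda\rceil\le5\Lambda/\lambda,\qquad\nu=\kappa/\Lambda.
\]

\noindent\textbf{Concentration.}
Apart from Hoeffding's inequality, we quote two facts. First, every centered Gaussian vector $X$ satisfies
\begin{equation}\label{eq:gauss}
\Pr\big(\|X\|^2>6u\,\EE\|X\|^2\big)\le e^{-u}\qquad(u\ge1),
\end{equation}
by Gaussian concentration for the norm \citep[Theorem 5.6]{blm2013}. Second, $g\sim N(0,I_{2m})$ satisfies $\sqrt m\le\|g\|\le2\sqrt m$ except with probability $2e^{-cm}$ \citep[Theorem 3.1.1]{vershynin2018}.

In all, we discard at most $10(n_0+n+m)^2$ events of probability at most $e^{-\Lambda}$, and other events of total probability $O(e^{-cn_0}+e^{-cn}+me^{-cm})$. Each of these two groups has probability at most $\delta/10$.

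Let $\xi_1,\dots,\xi_N$ be independent noise patches. Apply \eqref{eq:gauss} with $u=\Lambda$ to each $\xi_i$, and to $\la\xi_i,\xi_k\ra$ given $\xi_i$. The latter gives $|\la\xi_i,\xi_k\ra|\le\sqrt{6\Lambda}\,\sigma_p\|\xi_i\|$ for $k\ne i$. Hence, for all $i$,
\begin{equation}\label{eq:gram}
\|\xi_i\|^2\le6\Lambda\sigma_p^2d,\qquad
\frac1N\sum_{k=1}^N|\la\xi_i,\xi_k\ra|\le\theta_N\|\mu\|^2,\qquad
\theta_N:=\frac{6\Lambda}{s^2}\Big(\frac1N+\frac1{\sqrt d}\Big).
\end{equation}
We have $\theta_{2n_0}\le9\Lambda/A\le\nu^2/2$. So \eqref{eq:gram} for the vectors $\zeta_k$, together with Hoeffding's inequality, gives
\begin{equation}\label{eq:data}
\max_l\sum_{k=1}^{2n_0}|\la\zeta_l,\zeta_k\ra|\le\nu^2n_0\|\mu\|^2,\qquad
\|\Xi\|\le\nu\sqrt{n_0}\,\|\mu\|,\qquad
\Big|\frac1{n_0}\sum_{i=1}^{n_0}\hat y_i\Big|\le\kappa,
\end{equation}
where $\Xi=[\zeta_1,\dots,\zeta_{2n_0}]$. The second bound follows from the first, because the norm of the symmetric matrix $\Xi^\top\Xi$ is at most its largest absolute row sum.

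\medskip
\noindent\textbf{Pre-training as an escape from a saddle.}
Throughout the convex set $\cK$, the loss curves downward along the signal and is almost flat in the other directions.

\begin{lemma}\label{lem:hess}
Let $\kappa$ be a sufficiently small absolute constant. If \eqref{eq:data} holds and $n_0\ge1/\kappa$, then for all $V\in\cK$ and $D\in\RR^{2m\times d}$,
\[
\big|\tau\nabla^2L(V)[D,D]+2\|D\mu\|^2\big|\le\tfrac12\|\mu\|^2\|D\|_F^2.
\]
\end{lemma}

Inside $\cK$, a gradient step also has little effect in the noise directions.

\begin{lemma}\label{lem:step}
If \eqref{eq:data} holds and $V\in\cK$, then $\Delta=\eta\nabla L(V)$ satisfies
\[
\|\Delta\mu\|\le8\lambda b,\qquad \max_l\|\Delta\zeta_l\|\le4\lambda\nu^2b,\qquad\|\Delta P\|_F\le6\lambda\nu b/\|\mu\|.
\]
\end{lemma}

The first lemma makes the trajectory leave $\cK$, and the second makes it leave along the signal. Let $V_*=V_{\min\{\Tpre,T_0\}}$.

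\begin{theorem}\label{thm:pre}
With probability at least $1-\delta/4$, we have $1/(32\lambda)\le\Tpre\le T_0$ and
\begin{equation}\label{eq:pre}
\frac b2\le\|V_*\mu\|\le2b,\qquad\sigma_p\|V_*P\|_F\le\frac{5\sqrt\Lambda}{AsR}.
\end{equation}
\end{theorem}

\noindent\textbf{From the weight matrix to its filters.}
The law of $V_*$ is invariant under rotations of $\RR^{2m}$. This turns the two norm bounds in \eqref{eq:pre} into bounds on the rows. Put
\[
\gamma=\frac b{4\sqrt m},\qquad\rho=\frac{30\Lambda^{3/2}}{AsR\sqrt m}.
\]

\begin{lemma}\label{lem:rows}
With probability at least $1-\delta/2$, the filters obtained by splitting $V_*$ satisfy, for $j=\pm1$,
\begin{equation}\label{eq:rows}
\max_r\,j\la w^{(0)}_{j,r},\mu\ra\ge\gamma,\qquad\max_r|\la w^{(0)}_{j,r},\mu\ra|\le1,
\end{equation}
and $\sqrt{6\Lambda}\,\sigma_p\|Pw^{(0)}_{j,r}\|\le\rho$ for all $r$.
\end{lemma}

\noindent\textbf{Fine-tuning by a telescoping sum.}
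One seminorm measures the response of a filter to both training noise and test noise:
\[
|w|_S=\max\Big\{\max_{i\in[n]}|\la w,\xi_i\ra|,\ \sqrt{6\Lambda}\,\sigma_p\|Pw\|\Big\}.
\]
The next result is deterministic and holds for any $\gamma,\rho>0$.

\begin{theorem}\label{thm:fine}
Suppose that each class has at least $n/4$ labeled examples and that their noise patches satisfy \eqref{eq:gram} with $N=n$. Suppose that the initial filters satisfy \eqref{eq:rows} and $|w^{(0)}_{j,r}|_S\le\rho$, and that
\begin{equation}\label{eq:small}
\max\big\{\eta\|\mu\|^2,\ \rho,\ \theta_n(\rho/\gamma)^{q-2}\big\}\le c_q
\end{equation}
for a sufficiently small constant $c_q$. Then $|w^{(t)}_{j,r}|_S\le2\rho$ for all $j,r,t$. Moreover, for every $\epsilon>0$ and $t\ge C\eta^{-1}\|\mu\|^{-2}m(\gamma^{2-q}+1/\epsilon)$, we have $L_S(W^{(t)})\le\epsilon$ and $L_\cD(W^{(t)})\le\epsilon+e^{-\Lambda}$.
\end{theorem}

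\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:pre} and Lemma~\ref{lem:rows} hold together with probability at least $1-3\delta/4$, and the former gives \eqref{eq:Tpre}. The labeled sample is independent of the initial filters. So, except with further probability $\delta/4$, each class has at least $n/4$ examples, \eqref{eq:gram} holds, and \eqref{eq:gauss} gives
\[
|\la w^{(0)}_{j,r},\xi_i\ra|\le\sqrt{6\Lambda}\,\sigma_p\|Pw^{(0)}_{j,r}\|\le\rho\qquad\text{for all }j,r,i.
\]
Thus $|w^{(0)}_{j,r}|_S\le\rho$. It remains to check \eqref{eq:small}. By the definition of $R$, we have $(sR)^{q-2}\ge\max\{1,1/(ns^2)\}$. Since $s^2\sqrt d\ge1$, it follows that $\theta_n\le12\Lambda(sR)^{q-2}$. Therefore
\[
\theta_n(\rho/\gamma)^{q-2}\le12\Lambda\Big(\frac{120\Lambda^{3/2}}{bA}\Big)^{q-2}\le12\Big(\frac{120}{bC_0}\Big)^{q-2}.
\]
Also $\rho\le30/C_0$ and $\eta\|\mu\|^2\le1/C_0$. So Theorem~\ref{thm:fine} applies when $C_0$ is large, and $m\gamma^{2-q}=Cm^{q/2}$.
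\end{proof}

\section{Conclusion}

In this model, the benefit of SimCLR rests on two facts. Near the origin, the contrastive loss has appreciable curvature only along the signal, so pre-training moves the filters in that direction. After this head start, the fine-tuning losses have a finite sum, and the sum is too small to fit the noise. The second step uses $q>2$ and the exact orthogonality of signal and noise. It would be interesting to find an equally short argument for the ReLU activation.

\appendix

\section{Proofs for SimCLR pre-training}\label{app:pre}

For $k\in J_i$, let $p_{ik}=e^{a_{ik}}/\sum_{l\in J_i}e^{a_{il}}$. On $\cK$ we have $|a_{ik}|\le b^2/\tau\le\kappa^2$. Since $|J_i|=n_0$, this gives
\begin{equation}\label{eq:softmax}
e^{-2\kappa^2}\le n_0p_{ik}\le e^{2\kappa^2}\le2.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:hess}}

All implied constants in this proof are absolute. Scale $D$ so that $\|D\|_F\|\mu\|=1$, and put $v_k=Dz_k=\hat y_kD\mu+D\zeta_k$. Then $\|D\mu\|\le1$, and \eqref{eq:data} gives
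\[
\sum_k\|D\zeta_k\|^2=\|D\Xi\|_F^2\le\kappa^2n_0,\qquad\sum_k\|v_k\|^2\le6n_0,\qquad
\frac1{n_0^2}\sum_i\sum_{k\in J_i}\big(\|v_i\|^2+\|v_k\|^2\big)\le12.
\]
Along $D$, the first derivative of $a_{ik}$ is $\dot a_{ik}=(\la v_i,Vz_k\ra+\la Vz_i,v_k\ra)/\tau$, and the second is $2\la v_i,v_k\ra/\tau$. Hence
\[
\tau\nabla^2L(V)[D,D]=
\underbrace{\frac\tau{n_0}\sum_i\operatorname{Var}_{k\sim p_i}(\dot a_{ik})}_{I_1}
+\underbrace{\frac2{n_0}\sum_i\sum_{k\in J_i}p_{ik}\la v_i,v_k\ra}_{I_2}
-\underbrace{\frac2{n_0}\sum_i\la v_i,v_{i^+}\ra}_{I_3}.
\]
We have $\tau\dot a_{ik}^2\le2\kappa^2(\|v_i\|^2+\|v_k\|^2)$. Bounding each variance by the second moment and using \eqref{eq:softmax} gives $0\le I_1\le48\kappa^2$.

By \eqref{eq:softmax}, replacing $p_{ik}$ by $1/n_0$ changes $I_2$ by $O(\kappa^2)$. So
\[
I_2=2\Big\|\frac1{n_0}\sum_{i=1}^{n_0}v_i\Big\|^2+\frac2{n_0^2}\sum_{i=1}^{n_0}\la v_i,v_{i^+}-v_i\ra+O(\kappa^2).
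\]
The average of the $v_i$ has norm at most $2\kappa$, by \eqref{eq:data} and the Cauchy--Schwarz inequality. The second term is $O(1/n_0)$. Thus $I_2=O(\kappa)$.

Finally, $\hat y_{i^+}=\hat y_i$, so
\[
\big|I_3-2\|D\mu\|^2\big|\le\frac2{n_0}\sum_k\big(\|D\zeta_k\|+\|D\zeta_k\|^2\big)=O(\kappa).
\]
The total error is $O(\kappa)$, which is at most $1/2$ for small $\kappa$.\qed

\subsection{Proof of Lemma~\ref{lem:step}}

With $c_{ik}=p_{ik}-\mathbf 1\{k=i^+\}$, the gradient is
\begin{equation}\label{eq:grad}
\nabla L(V)=\frac1{n_0\tau}\sum_i\sum_{k\in J_i}c_{ik}\big(Vz_iz_k^\top+Vz_kz_i^\top\big).
\end{equation}
Every row of $(c_{ik})$ has absolute sum at most $2$, and by \eqref{eq:softmax} so does every column. Hence $\Delta=\sum_{k=1}^{2n_0}G_kz_k^\top$ with $\|G_k\|\le4\eta b/(n_0\tau)$. Let $G$ be the matrix with columns $G_k$. Then
\[
\Delta\mu=\|\mu\|^2\sum_k\hat y_kG_k,\qquad\Delta\zeta_l=\sum_k\la\zeta_k,\zeta_l\ra G_k,\qquad\Delta P=G\Xi^\top.
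\]
The three bounds follow from the triangle inequality, $\|G\Xi^\top\|_F\le\|G\|_F\|\Xi\|$, and \eqref{eq:data}.\qed

\subsection{Proof of Theorem~\ref{thm:pre}}

Fix unlabeled data satisfying \eqref{eq:gram} and \eqref{eq:data}. By item 4 of Condition~\ref{cond}, $\sqrt m\,\sigma_0\|\mu\|\le1/A$ and $\sqrt m\,\sigma_0\sigma_p\sqrt d\le1/(AsR)\le1/A$. So \eqref{eq:gauss} gives, outside $2n_0+1$ events of probability $e^{-\Lambda}$,
\[
\max_k\|V_0\zeta_k\|\le\frac{\sqrt{72}\,\Lambda}{A}\le\frac b4,\qquad\sigma_p\|V_0P\|_F\le\frac{\sqrt{12\Lambda}}{AsR}.
\]
These bounds depend only on $V_0P$, which we now fix as well. The remaining randomness is the independent vector $V_0\mu\sim N(0,\sigma_0^2\|\mu\|^2I_{2m})$.

\emph{The noise part barely moves.}
Sum Lemma~\ref{lem:step} over at most $T_0$ steps and use $\lambda T_0\nu\le5\kappa\le1/20$. For every value of $V_0\mu$ and all $t\le\min\{\Tpre,T_0\}$, we get
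\begin{equation}\label{eq:drift}
\max_k\|V_t\zeta_k\|\le\frac b2,\qquad
\sigma_p\|V_tP\|_F\le\frac{\sqrt{12\Lambda}}{AsR}+\frac1{s\sqrt d}\le\frac{5\sqrt\Lambda}{AsR}.
\end{equation}
For such $t$, it follows that $\|V_t\mu\|\le3b/2$ if $V_t\in\cK$, and that $\|V_t\mu\|>b/2$ if $V_t\notin\cK$.

\emph{The trajectory leaves $\cK$.}
Let $B$ be the set of values of $V_0\mu$ for which $V_0,\dots,V_{T_0}$ all lie in $\cK$. Take two points of $B$, and let $D_t$ be the difference of their trajectories. Lemma~\ref{lem:hess} bounds the norm of the symmetric operator $D\mapsto\tau\nabla^2L(V)D+2D\mu\mu^\top$ by $\|\mu\|^2/2$. Integrating along a segment in $\cK$ gives
\[
D_{t+1}=D_t+2\lambda D_t(I-P)+E_t,\qquad\|E_t\|_F\le\tfrac\lambda2\|D_t\|_F.
\]
Put $\alpha_t=\|D_t\mu\|/\|\mu\|$ and $\beta_t=\|D_tP\|_F$. Since $\|D_t\|_F\le\alpha_t+\beta_t$,
\[
\alpha_{t+1}-\beta_{t+1}\ge(1+2\lambda)\alpha_t-\beta_t-\lambda(\alpha_t+\beta_t)=(1+\lambda)(\alpha_t-\beta_t).
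\]
As $\beta_0=0$, we obtain
\[
3b\ge\|D_{T_0}\mu\|\ge(1+\lambda)^{T_0}\|D_0\mu\|\ge e^{2\Lambda}\|D_0\mu\|.
\]
Thus $B$ has diameter at most $e^{-2\Lambda}$. The first coordinate of $V_0\mu$ has density at most $1/(\sigma_0\|\mu\|)\le e^\Lambda$. Hence $\Pr(\Tpre>T_0)=\Pr(V_0\mu\in B)\le e^{-\Lambda}$.

\emph{The exit point.}
By \eqref{eq:gauss}, we may also assume $\|V_0\mu\|\le\sqrt{12\Lambda}/A\le b/4$, so that $V_0\in\cK$. Each step from $\cK$ changes $V_t\mu$ by at most $8\lambda b\le b/2$. Therefore $b/2<\|V_*\mu\|\le2b$, and the exit takes at least $1/(32\lambda)$ steps. Together with \eqref{eq:drift}, this proves the theorem.\qed

\subsection{Proof of Lemma~\ref{lem:rows}}

For an orthogonal $2m\times2m$ matrix $U$, the map $V\mapsto UV$ preserves $L$, the set $\cK$ and the law of $V_0$. It therefore commutes with gradient descent, leaves $\Tpre$ unchanged, and preserves the law of $V_*$. The random split only permutes the rows. So the initial filters have the same joint law as the rows of $UV_*$, where $U$ is an independent Haar matrix and the first $m$ rows form the group $j=1$.

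Condition on a value of $V_*$ that satisfies \eqref{eq:pre}, and let $g\sim N(0,I_{2m})$. The vector $UV_*\mu$ has the law of $\|V_*\mu\|\,g/\|g\|$, and its coordinates are at most $2b\le1$ in absolute value. Except with probability $2(0.85)^m+2e^{-cm}$, some $r\le m$ has $g_r\ge1$, some $r>m$ has $g_r\le-1$, and $\|g\|\le2\sqrt m$. This gives \eqref{eq:rows}.

Each row of $UV_*P$ has the law of $g^\top V_*P/\|g\|$. By \eqref{eq:gauss} and $\|g\|\ge\sqrt m$, its norm is at most $\sqrt{6\Lambda/m}\,\|V_*P\|_F$, except with probability $e^{-\Lambda}+2e^{-cm}$. A union bound over the rows and \eqref{eq:pre} finish the proof.\qed

\section{Proofs for supervised fine-tuning}\label{app:fine}

\subsection{Proof of Theorem~\ref{thm:fine}}

We omit the time index when no confusion arises. With $g_i=1/(1+e^{y_if(W,x_i)})$, one step adds to $w_{j,r}$ the vector
\begin{equation}\label{eq:update}
\frac{j\eta}{nm}\sum_{i=1}^ng_i\big[\sigma'(\la w_{j,r},y_i\mu\ra)\,\mu+\sigma'(\la w_{j,r},\xi_i\ra)\,y_i\xi_i\big].
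\end{equation}
Define
\[
\gamma_{j,r}=j\la w_{j,r},\mu\ra,\qquad\Gamma_j=\max_r\gamma_{j,r},\qquad
M_j=\frac1m\sum_r\big[\sigma(\gamma_{j,r})-\sigma(-\gamma_{-j,r})\big].
\]
Then $M_j$ is the margin of a noiseless input of class $j$, and for any input
\begin{equation}\label{eq:margin}
yf(W,x)=M_y+\frac1m\sum_r\big[\sigma(\la w_{y,r},\xi\ra)-\sigma(\la w_{-y,r},\xi\ra)\big].
\end{equation}
Since $\xi_i\perp\mu$, the update \eqref{eq:update} never decreases any $\gamma_{j,r}$. So $\Gamma_j$ and $M_j$ are nondecreasing. By \eqref{eq:rows}, at all times
\begin{equation}\label{eq:MG}
\Gamma_j\ge\gamma,\qquad\Gamma_j^q/m-1\le M_j\le\Gamma_j^q.
\end{equation}
Put $h_j=\eta\|\mu\|^2e^{-M_j}/m$, which is nonincreasing in time.

\emph{One step.}
Suppose that $|w^{(t)}_{j,r}|_S\le2\rho\le1$ for all $j,r$. By \eqref{eq:margin}, the margin of example $i$ is within $1$ of $M_{y_i}\ge-1$. Hence
\begin{equation}\label{eq:g}
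e^{-M_{y_i}}/(2e)\le g_i\le e\cdot e^{-M_{y_i}}.
\end{equation}
Class $j$ has at least $n/4$ examples, and $q/(8e)\ge1/12$. So \eqref{eq:update} gives $\Gamma_j^{(t+1)}\ge(1+u)\Gamma_j^{(t)}$ with $u=h_j\Gamma_j^{q-2}/12$. We have $\Gamma_j^{q-2}/m\le1+\Gamma_j^q/m\le e^{M_j+1}$ by \eqref{eq:MG}, so $u\le\eta\|\mu\|^2\le1$. By convexity, $(1+u)^{2-q}\le1-(1-2^{2-q})u$ on $[0,1]$. We obtain the key inequality
\begin{equation}\label{eq:potential}
h_j^{(t)}\le C\Big[\big(\Gamma_j^{(t)}\big)^{2-q}-\big(\Gamma_j^{(t+1)}\big)^{2-q}\Big].
\end{equation}
For the noise, note that $|\mu|_S=0$, and that \eqref{eq:gram} gives $|\frac1n\sum_ic_i\xi_i|_S\le\theta_n\|\mu\|^2\max_i|c_i|$ for any scalars $c_i$. For the second entry of the seminorm, this uses $\sqrt{6\Lambda}\,\sigma_p\|\xi_i\|\le6\Lambda\sigma_p^2\sqrt d\le\theta_n\|\mu\|^2$. So \eqref{eq:update} and \eqref{eq:g} give
\begin{equation}\label{eq:noise}
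|w^{(t+1)}_{j,r}|_S\le|w^{(t)}_{j,r}|_S+C\theta_n\rho^{q-1}\big(h^{(t)}_{1}+h^{(t)}_{-1}\big).
\end{equation}

\emph{The noise stays small.}
Suppose that the bound $2\rho$ holds at times $0,\dots,t$. Sum \eqref{eq:noise} over these times and telescope \eqref{eq:potential}. By \eqref{eq:small},
\[
|w^{(t+1)}_{j,r}|_S\le\rho+C\theta_n\rho^{q-1}\gamma^{2-q}\le2\rho.
\]
By induction, the bound $2\rho$ holds at all times, and so does \eqref{eq:potential}.

\emph{Training loss.}
Sum \eqref{eq:potential} from $t_1$ to $t-1$. Since $h_j$ is nonincreasing,
\[
\exp\big(1-M_j^{(t)}\big)\le\frac{Cm\,\big(\Gamma_j^{(t_1)}\big)^{2-q}}{\eta\|\mu\|^2\,(t-t_1)}\qquad(t>t_1\ge0).
\]
With $t_1=0$, this shows that $M_j\ge1$ at time $T_1=\lceil Cm\gamma^{2-q}/(\eta\|\mu\|^2)\rceil$. Then $\Gamma_j^{(T_1)}\ge1$ by \eqref{eq:MG}. With $t_1=T_1$, it shows that $e^{1-M_j}\le\epsilon$ for both classes once $t\ge T_1+Cm/(\eta\|\mu\|^2\epsilon)$. For these $t$, each training loss is at most $\ell(M_{y_i}-1)\le e^{1-M_{y_i}}\le\epsilon$.

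\emph{Test loss.}
Fix such a $t$ and a test label $y$. Each $X_r=\la w_{-y,r},\xi\ra$ is a centered Gaussian with variance $\sigma_p^2\|Pw_{-y,r}\|^2\le1/a$, where $a=\Lambda/\rho^2\ge\max\{q,2\Lambda\}$. The function $\ell$ is decreasing and $1$-Lipschitz, so \eqref{eq:margin} gives
\[
\ell(yf(W,x))\le\ell(M_y-1)+\frac1m\sum_r(\sigma(X_r)-1)_+\le\epsilon+\frac1m\sum_re^{a(X_r-1)}.
\]
The last step uses $z^q\le e^{a(z-1)}$ for $z\ge1$. Finally, $\EE e^{a(X_r-1)}\le e^{-a/2}\le e^{-\Lambda}$.\qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Fix $\delta$, let $m\to\infty$, and put $\omega=\lceil e^{\sqrt{\log m}}\rceil$. Take
\[
n=n_0=\omega,\qquad d=\omega^5,\qquad\sigma_0=1/\omega,\qquad\|\mu\|=\sigma_p\sqrt d=1/m,\qquad\eta=\tau=1.
\]
Since $\omega=m^{o(1)}$ exceeds every power of $\log m$, the conditions \eqref{eq:printed} hold. The pre-training length is at most some deterministic $\bar T=m^{2+o(1)}$, and \eqref{eq:Tprinted} gives $T=m^{5+o(1)}$.

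Use \eqref{eq:gauss} with $u=\log^2m$. With probability tending to one, all patches and all $z_k$ have norm at most $H=m^{-1+o(1)}$, and $\|V_0\|_F^2\le m^{1+o(1)}$. For every $V$, formula \eqref{eq:grad} gives $\|\nabla L(V)\|_F\le4H^2\|V\|_F$ and
\[
-\la\nabla L(V),V\ra=\frac2{n_0}\sum_i\sum_{k\in J_i}p_{ik}\log\frac{p_{ii^+}}{p_{ik}}\le2\log n_0,
\]
because a distribution on $n_0$ points has entropy at most $\log n_0$. So
\[
\|V_{t+1}\|_F^2\le(1+16H^4)\|V_t\|_F^2+4\log n_0,
\]
and $\|V_t\|_F\le m^{1+o(1)}$ for all $t\le\bar T$. Each $V_t$ has a rotation-invariant law. Repeat the last step of the proof of Lemma~\ref{lem:rows} with $u=\log^2m$, and take a union bound over $t$. With probability tending to one, every row of every such $V_t$ has norm at most $m^{1/2+o(1)}$.

During fine-tuning, let $\phi_t=H\max_{j,r}\|w^{(t)}_{j,r}\|$. Then $\phi_0\le\phi=m^{-1/2+o(1)}$, and \eqref{eq:update} gives $\phi_{t+1}\le\phi_t+2qH^2\phi_t^{q-1}/m$. Hence $\phi_t\le2\phi$ for all
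\[
t\le\frac{m}{2^qqH^2\phi^{q-2}}=m^{2+q/2-o(1)}.
\]
For these $t$, all training outputs are $o(1)$, so $L_S(W^{(t)})=\log2+o(1)>1/2$. Since $q>6$, this range includes every $t\le T$.\qed

\begin{thebibliography}{99}

\bibitem[Allen-Zhu and Li(2023)]{allenzhu2023}
Z.~Allen-Zhu and Y.~Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. \emph{ICLR}, 2023.

\bibitem[Boucheron et~al.(2013)]{blm2013}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Cao et~al.(2022)]{cao2022}
Y.~Cao, Z.~Chen, M.~Belkin and Q.~Gu. Benign overfitting in two-layer convolutional neural networks. \emph{NeurIPS}, 2022. arXiv:2202.06526.

\bibitem[Chatterji and Long(2021)]{chatterji2021}
N.~S. Chatterji and P.~M. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. \emph{JMLR} 22, 2021.

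\bibitem[Chen et~al.(2020)]{chen2020}
T.~Chen, S.~Kornblith, M.~Norouzi and G.~Hinton. A simple framework for contrastive learning of visual representations. \emph{ICML}, 2020.

\bibitem[Jelassi and Li(2022)]{jelassi2022}
S.~Jelassi and Y.~Li. Towards understanding how momentum improves generalization in deep learning. \emph{ICML}, 2022. arXiv:2207.05931.

\bibitem[Jin et~al.(2017)]{jin2017}
C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade and M.~I. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017. arXiv:1703.00887.

\bibitem[Jing et~al.(2022)]{jing2022}
L.~Jing, P.~Vincent, Y.~LeCun and Y.~Tian. Understanding dimensional collapse in contrastive self-supervised learning. \emph{ICLR}, 2022. arXiv:2110.09348.

\bibitem[Kou et~al.(2023)]{kou2023}
Y.~Kou, Z.~Chen, Y.~Chen and Q.~Gu. Benign overfitting for two-layer ReLU convolutional neural networks. arXiv:2303.04145, 2023.

\bibitem[Simon et~al.(2023)]{simon2023}
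J.~B. Simon, M.~Knutins, L.~Ziyin, D.~Geisz, A.~J. Fetterman and J.~Albrecht. On the stepwise nature of self-supervised learning. \emph{ICML}, 2023. arXiv:2303.15438.

\bibitem[Tian(2022)]{tian2022}
Y.~Tian. Understanding deep contrastive learning via coordinate-wise optimization. \emph{NeurIPS}, 2022.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wen and Li(2021)]{wen2021}
Z.~Wen and Y.~Li. Toward understanding the feature learning process of self-supervised contrastive learning. \emph{ICML}, 2021. arXiv:2105.15134.

\bibitem[Xiang and Chakraborty(2026)]{xiang2026}
W.~Xiang and S.~Chakraborty. Alignment and convergence analyses of gradient flow in two-layer convolutional neural networks. arXiv:2612.02304, 2026.

\bibitem[Zhang and Cao(2024)]{zhang2024}
H.~Zhang and Y.~Cao. Understanding the benefits of SimCLR pre-training in two-layer convolutional neural networks. arXiv:2409.18685, 2024. Conference version: \emph{AISTATS}, PMLR 300:4825--4833, 2026.

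\bibitem[Ziyin et~al.(2023)]{ziyin2023}
L.~Ziyin, E.~S. Lubana, M.~Ueda and H.~Tanaka. What shapes the loss landscape of self-supervised learning? \emph{ICLR}, 2023. arXiv:2210.00638.

\end{thebibliography}

\end{document}
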